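\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\newtheorem{fact}{Fact}

\begin{document}

\title{The Voronoi Diagram of Planar Point Sets with $O(\log n)$-Bit
Coordinates in $O((\log\log n)^3)$ Deterministic Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We consider the parallel construction of the Voronoi diagram of $n$ points
in the plane that are in general position and have $O(\log n)$-bit
coordinates. Jansson, Levcopoulos and Lingas localized the construction
by a hierarchy of grids, assuming that the points are distributed weakly
smoothly. We localize it without any assumption on the distribution.
As a result, the diagram can be constructed deterministically in
$O((\log\log n)^3)$ time and $O(n(\log\log n)^2)$ work on a CRCW PRAM with
polynomial memory. The output is a linked structure in an array of length
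$O(n)$. This is exponentially faster than the earlier worst-case algorithms
with a near-linear number of processors. The main tool is a deterministic
CRCW algorithm that constructs the Voronoi diagram of the vertices of a
convex polygon, in general position but with real coordinates, in
$O(\log\log n)$ time and $O(n)$ work.
\end{abstract}

\section{Introduction}

The \emph{Parallel Random Access Machine} (PRAM) is the classical model for
asking how much a computation can be shortened by adding processors. In its
CRCW variant, many processors may read or write the same cell in one step.
Even there, exact counting takes $\Omega(\log n/\log\log n)$ time with
polynomially many processors \cite{BH89}. Some basic problems can
nevertheless be solved in doubly logarithmic time with $n$ processors if the
output may be left in a linked list or in an array with gaps. Examples are
approximate prefix sums \cite{GZ95}, the ordering of small integers
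\cite{BDH91}, and the convex hull of a sorted point set \cite{BSV96}.

The Voronoi diagram of $n$ points has not been among these problems.
Aggarwal et al.\ \cite{ACG88} constructed it in $O(\log^2 n)$ time with $n$
processors, and Cole et al.\ \cite{CGO96} reduced the time to
$O(\log n\log\log n)$ on a CRCW PRAM. Amato et al.\ \cite{AGR94} obtained
$O(\log^2 n)$ time with $O(n\log n)$ work. Logarithmic time was reached by
Amato and Preparata \cite{AP95} with $n^{1+\varepsilon}$ processors, and by
Reif and Sen \cite{RS92} with $n$ processors and randomization. All these
algorithms accept real coordinates. For the vertices of a convex polygon
there is a linear-time sequential algorithm \cite{AGSS89}, and Berman and
Lingas \cite{BL97} gave a randomized parallel algorithm with $O(\log n)$ time
and $O(n\log\log n)$ work.

For points drawn uniformly from a square, the diagram can be assembled from
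small local pieces \cite{LKL88}, and MacKenzie and Stout \cite{MS98} achieved
doubly logarithmic expected time in this way. Jansson, Levcopoulos and
Lingas \cite{JLL24}, working in the congested clique model, extended this
\emph{local approach} to points with $O(\log n)$-bit coordinates that are
\emph{weakly smooth}, which means that no empty square lies close to a crowded
square of the same size. They descend through $O(\log n)$ grids and use the
fact that the diagram inside a non-empty square depends only on the points
in the surrounding squares. They leave open the case of arbitrary point
sets, where the merging of diagrams is the obstacle.

Short coordinates are also known to help sequentially \cite{CP09}. The
construction can even be reduced to integer sorting, with randomization
\cite{BM11} or without it \cite{LM12}. The first of these reductions has
logarithmically many dependent stages, and the second goes through a minimum
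spanning tree and the triangulation of a simple polygon. Thus it is natural to
ask whether the speed of the local approach on random points can be attained,
deterministically, on all point sets with short coordinates.

We show that it can, up to a polynomial in $\log\log n$. For $n$ points in
general position with $O(\log n)$-bit coordinates, a deterministic CRCW PRAM
with polynomial memory constructs the Voronoi diagram
\begin{itemize}
\item in $O((\log\log n)^2)$ time with $n\log n/\log\log n$ processors
(Theorem~\ref{theo: all}), and
\item in $O((\log\log n)^3)$ time with $n/\log\log n$ processors
(Theorem~\ref{theo: main}).
\end{itemize}
We know of no earlier algorithm, even a randomized one, that takes
$o(\log n/\log\log n)$ time on all such inputs with $n\log^{O(1)}n$
processors. For the vertices of a convex polygon we obtain $O(\log\log n)$
deterministic time and optimal $O(n)$ work, with no bound on the precision
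(Theorem~\ref{theo: polygon}). This improves both the time and the work of
\cite{BL97} and removes the randomization.

The starting point is that empty squares, which smoothness is meant to
exclude, can be used. Inversion about a grid point turns the Delaunay triangles
whose circumdisks contain this point into triangles of the farthest-point
Delaunay triangulation of a convex polygon. Hence each grid gives rise to
independent convex polygon problems of total size $O(n)$, and the grids can be
processed simultaneously. A binary search on the grids then removes the
logarithmic overhead.

The hierarchy of grids is taken from \cite{JLL24}. Inversion was introduced
into the subject by Brown \cite{Br79}. That the hole left by a deleted site is
a convex polygon problem is known from \cite{AGSS89}. The inner loop of our
polygon algorithm follows Clarkson's method for linear programming
\cite{Cl95}, with deterministic summaries in place of random samples. The
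crossings of Section~4 are the edges of $\alpha$-shapes \cite{EKS83}, and the
sorting lemma uses the range reduction of \cite{KR84,BDH91}.

As in \cite{JLL24}, \emph{general position} means that no line contains three
input points and no circle contains four. It is assumed everywhere below.

Section~2 fixes the model and collects the parallel tools. Section~3 treats
convex polygons. Section~4 presents the local approach for arbitrary point
sets, and Section~5 reduces the number of processors. The last section
contains some remarks.

\section{Preliminaries}

Our machine is the Arbitrary CRCW PRAM. If several processors write to one
cell then one of them succeeds, and the algorithm must be correct whichever it
is. Words have $O(\log n)$ bits, the usual arithmetic operations and shifts
take unit time, and the memory has polynomial size. The \emph{work} is the
product of the time and the number of processors. The minimum of $m$ values can
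be found in $O(1)$ time with $m^2$ processors by comparing all pairs.
An array is \emph{padded} if some of its cells may be empty.

The input is a set $S$ of $n\ge 3$ points, called \emph{sites}. After scaling,
their coordinates are integers in $[0,U]$, where $U=n^{O(1)}$. For
$p\in A\subseteq S$, the \emph{Voronoi region} $V_A(p)$ consists of the points
of the plane that have $p$ as a nearest site in $A$. We write $V(p)$ for
$V_S(p)$. A disk is \emph{$A$-empty} if its interior contains no site of $A$.
A \emph{Delaunay triangle} of $A$ is a triangle spanned by $A$ whose circumdisk
is $A$-empty. There are fewer than $2|A|$ of them, and their circumcenters are
the vertices of the Voronoi regions.

To \emph{construct the Voronoi diagram} is to store its vertices and edges in
a padded array of length $O(n)$, with links between incident vertices and
edges and between consecutive edges of each region.

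We use three known results. All of them are deterministic. The first is a
special case of the all nearest smaller values problem.

\begin{fact}\cite{BSV93}\label{fact: chain}
In a padded array of length $N$, every cell can find the nearest non-empty cell
on each side in $O(\log\log N)$ time with $N/\log\log N$ processors.
\end{fact}

\begin{fact}\cite{GZ95}\label{fact: sums}
Given nonnegative integers $a_1,\dots,a_N$ with sum $N^{O(1)}$, integers
$0=b_0\le b_1\le\dots\le b_N\le 2\sum_j a_j$ with $b_j-b_{j-1}\ge a_j$ for all
$j$ can be computed in $O(\log\log N)$ time with $N/\log\log N$ processors.
\end{fact}

In particular, $r$ records in a padded array can be \emph{compacted}, in their
original order, into a padded array of length at most $2r$.

\begin{fact}\cite{BSV96}\label{fact: hull}
The vertices of the convex hull of $N$ points in the plane, given in an array
in lexicographic order, can be identified in $O(\log\log N)$ time with
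$N/\log\log N$ processors.
\end{fact}

Fact~\ref{fact: hull} extends to padded arrays. By Fact~\ref{fact: chain}, we
can fill each run of empty cells with equally spaced points on the segment
between the two neighboring points. The new points are not hull vertices.

\begin{lemma}\label{lem: sort}
Suppose that a padded array of length $N$ holds $r$ records with
$O(\log N)$-bit integer keys. The records can be sorted into a padded array of
length at most $2r$ in $O((\log\log N)^2)$ time with $N/\log\log N$ processors.
\end{lemma}
\begin{proof}
Append the index of each record to its key, so that the keys are distinct, and
pad the key length to a power of two. We maintain a partition of the records
into classes such that the current keys within a class are distinct.
Initially there is one class.

A \emph{stage} halves the key length. The records of a class whose keys have the
same upper half form a \emph{family}. They elect a \emph{leader} by writing to
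a cell addressed by the name of the class and this upper half. The leader stays
in its class and takes the upper half as its key. The other members of the
family form a new class, named after the leader and the stage, and take the
lower halves as their keys. After $O(\log\log N)$ stages the keys have one bit.
Each class then elects one of its records, say with index $j$, and puts its
record with key $\beta$ in cell $2j+\beta$ of a new array, which we compact.

We now undo the stages in reverse order. The invariant is that the records lie
in an array of length at most $2r$, in which every class is sorted and spans an
interval free of records of other classes. By Fact~\ref{fact: chain}, each leader
learns the interval spanned by the other members of its family. Give the leader
a weight equal to the length of this interval plus one, and give all other cells
weight zero. The intervals are disjoint and contain no leaders, so the total
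weight is at most $2r$. Fact~\ref{fact: sums} reserves for every leader an
interval as long as its weight in a new array, in the order of the leaders.
The other members of the family move there and keep their offsets, except that
those larger than the leader are shifted by one cell to the right. The leader
takes the cell after the last smaller member, or the first cell if there is no
such member. The leaders coming from one class were contiguous and sorted by the
upper halves, so a compaction restores the invariant.

Doing and undoing a stage takes $O(\log\log N)$ time with $N/\log\log N$
processors. \qed
\end{proof}

Two distinct fractions with $O(\log N)$-bit numerators and denominators differ
by $N^{-O(1)}$, so scaling and rounding down preserves their order. Hence
Lemma~\ref{lem: sort} also applies when the keys are tuples of $O(1)$ such
fractions. In particular, we can sort integer vectors by direction.

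\section{Convex polygons}

In this section, a padded array of length $m$ holds the vertices of a strictly
convex polygon in boundary order. Vertices are compared by their positions in
the array, so every triangle has a \emph{middle} vertex. Each vertex $p$ has a
\emph{height} $h(p)$, and no four of the lifted points $(p,h(p))$ are coplanar.
Coordinates and heights may be real numbers, provided that arithmetic operations
and comparisons on them take unit time.

A vertex $p$ \emph{violates} an affine function $H$ if $h(p)<H(p)$. For a triangle
$t$ spanned by three vertices, let $H_t$ be the affine function that agrees with
$h$ on them. For a set $A$ of vertices, let $T(A)$ be the set of triangles $t$
spanned by $A$ such that no vertex in $A$ violates $H_t$. This is the projection of
the lower convex hull of the lifted points, and it triangulates the polygon
spanned by $A$. A triangle of $T(A)$ belongs to $T(A')$ for every $A'\subseteq A$
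that contains its vertices. Our goal is to compute $T=T(P)$, where $P$ is the set of
all vertices.

Suppose that $A$ is divided into non-empty \emph{groups} of consecutive vertices.
A triangle of $T(A)$ is \emph{mixed} if its vertices lie in three different groups.
A \emph{piece} is a maximal set of non-mixed triangles that is connected through
common sides.

\begin{lemma}\label{lem: mixed}
\begin{enumerate}
\item[(a)] Each group other than the first and the last contains the middle vertex
of exactly one mixed triangle.
\item[(b)] If a piece borders on the side $uv$ of a mixed triangle, then all its
vertices lie in the groups of $u$ and $v$.
\item[(c)] At most two mixed triangles have a side joining two given groups $I,J$.
If there are two, then these sides coincide or border on the same piece, and one of
the two triangles has its middle vertex in $I$ or $J$.
\end{enumerate}
\end{lemma}
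\begin{proof}
(a) By merging the groups before and after the given one, we may assume that there
are three groups $X,Y,Z$, in this order. Start at the side of the polygon that joins
the last vertex to the first, and enter its triangle. If the third vertex is not in
$Y$, leave through the other side joining $X$ and $Z$, and repeat. The vertices of
$Y$ always remain ahead, so we reach a mixed triangle. Any other triangle has all
its vertices on one of the three closed boundary arcs cut off by the sides of this
one, and each of these arcs misses a group.

(b) Walk from $uv$ into the piece. A non-mixed triangle entered through a side joining
the two groups has its third vertex in one of them. We leave it either through another
such side or through a side with both ends in one group. Beyond a side of the latter
kind, all vertices lie in that group.

(c) Let $I$ precede $J$, and consider two such triangles. Their sides do not cross, so
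we can write them as $uv$ and $u'v'$ with $u\le u'<v'\le v$. The part of the polygon
between the two sides has all its vertices in $I\cup J$. Hence it contains no mixed
triangle, and it is a piece unless the sides coincide. It follows that one of the two
triangles has its third vertex between $I$ and $J$, while the other has it before $I$ or
after $J$. This cannot hold for all pairs among three triangles. A triangle of the
second kind has its middle vertex in $I$ or $J$. \qed
\end{proof}

We always store a mixed triangle with the group of its middle vertex.

Let $e_0=0$ and $e_{k+1}=e_k+\lfloor e_k/20\rfloor+1$. Put $L_k=2^{e_k}$ and
$g_k=L_{k+1}/L_k$. The sequence $g_k$ is nondecreasing, and since $1.05^{62}>20$ we have
\begin{equation}\label{eq: sizes}
L_k^{1/20}<g_k\le 2L_k^{1/20},\qquad L_{\max(0,k-62)}\le L_k^{1/20}.
\end{equation}
Let $K=O(\log\log m)$ be the smallest index with $L_K\ge m$.

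\begin{definition}
Cut the array into intervals of $L_k$ cells. The set of vertices in such an interval is a
\emph{$k$-block}. For $k\ge 1$, the $(k-1)$-blocks inside a $k$-block $B$ are its
\emph{children}. The \emph{summary} of $B$ is the set of mixed triangles of $T(B)$, the
groups being the non-empty children. The \emph{net} $N(B)$ consists of the vertices of
these triangles and the first vertex of $B$.
\end{definition}

A $k$-block has $g_{k-1}$ children, so its net has $O(g_{k-1})$ vertices. We assume that
Fact~\ref{fact: chain} has been applied to the array. Then the first and the last vertex
of a block, and the two neighbors of a vertex on the polygon spanned by a block, are
available in $O(1)$ time. Empty blocks are ignored.

\begin{lemma}\label{lem: two}
Let $B$ be a $k$-block with a known summary, and let $H$ be an affine function that no
vertex of $N(B)$ violates. Two children of $B$ that together contain all vertices of $B$
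violating $H$ can be found in $O(1)$ time with $O(g_{k-1}^2)$ processors.
\end{lemma}
\begin{proof}
If the summary is empty then $B$ has at most two non-empty children by
Lemma~\ref{lem: mixed}(a), and we return them. Otherwise, let $M$ be the union of the closed
mixed triangles. Let $F$ be the convex function whose graph is the lower hull of the lifted
vertices of $B$, and put $f=F-H$. The function $f$ is convex, and it is affine on each triangle
of $T(B)$. Its minimum on $M$ is attained at a vertex $u\in N(B)$, and $f(u)\ge 0$.

Let $\lambda$ be the segment joining the midpoints of the two sides of the polygon $B$ at $u$.
Every segment from $u$ to another vertex of $B$ meets $\lambda$ in one point. Among the sides of
mixed triangles incident to $u$, choose a side $uv$ whose intersection $y$ with $\lambda$
minimizes $f$. We return the children containing $u$ and $v$. This requires two minimum
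computations on $O(g_{k-1})$ values, all of which are determined by the summary.

Let $p\in B$ violate $H$, so that $f(p)<0$. By convexity, $f<f(u)$ on the half-open segment
$(u,p]$. Hence this segment misses $M$, and its intersection $y^*$ with $\lambda$ satisfies
$f(y^*)<f(u)\le f(y)$. By convexity again, $f<f(y)$ strictly between $y$ and $y^*$. So no side of a
mixed triangle leaves $u$ strictly between $uv$ and $up$. Since $(u,p]$ misses $M$, no mixed
triangle at $u$ overlaps the angle between $uv$ and $up$ at all.

Now start on $uv$ close to $u$, turn around $u$ until $up$ is reached, and follow $up$ to $p$.
This walk passes only through non-mixed triangles. Thus $p$ is a vertex of a piece that borders on
$uv$, and Lemma~\ref{lem: mixed}(b) applies. \qed
\end{proof}

Our next aim is to find the mixed triangles of a union of $k$-blocks without reading most of their
vertices. Fix a collection of at most $2g_k$ non-empty $k$-blocks, and a block $J$ in it other than
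the first and the last. Give the vertices before $J$, in $J$, and after $J$ three different colors.
If a set $W$ of vertices contains all three colors, then by Lemma~\ref{lem: mixed}(a) the
triangulation $T(W)$ has exactly one three-colored triangle. We denote it by $\tau(W)$.

\par\vskip 5pt\noindent
{\bf procedure} $TRIANGLE(l,\mathcal B,E)$
\par\noindent
{\em Input}: A family $\mathcal B$ of $l$-blocks contained in the given $k$-blocks and a set $E$ of
vertices, such that $E\cup\bigcup\mathcal B$ contains all three colors.
\par\noindent
{\em Output}: The triangle $\tau(E\cup\bigcup\mathcal B)$.
\begin{enumerate}
\item If $l=\max(0,k-62)$, then test every three-colored triple against every vertex of
$E\cup\bigcup\mathcal B$ and return the triple that is not violated.
\item Set $E'=E\cup\bigcup_{B\in\mathcal B}N(B)$ and $\mathcal B'=\emptyset$.
\item Repeat three times:
\begin{enumerate}
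\item Set $t=TRIANGLE(l-1,\mathcal B',E')$.
\item For each $B\in\mathcal B$, add to $\mathcal B'$ the two children of $B$ given by
Lemma~\ref{lem: two} for $H_t$.
\end{enumerate}
\item Return $TRIANGLE(l-1,\mathcal B',E')$.
\end{enumerate}

\begin{lemma}\label{lem: split}
Suppose that the summaries of all $l$-blocks with $1\le l\le k$ are known. Let $A$ be a union of at
most $2g_k$ given $k$-blocks, and take these blocks as groups. All mixed triangles of $T(A)$ can be
found in $O(1)$ time with $O(L_k^{1/2})$ processors.
\end{lemma}
\begin{proof}
For every choice of $J$, we call $TRIANGLE$ with $l=k$, the given blocks, and $E=\emptyset$.
The result is the mixed triangle whose middle vertex is in $J$.

We prove that the procedure is correct by induction on $l$. Each block has one color and its net is
non-empty, so $E'$ contains all three colors. In Step 3(b), no vertex of $E'$ violates $H_t$, so
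Lemma~\ref{lem: two} is applicable. Let $t^*$ be the correct answer, and let $W$ be the current set
$E'\cup\bigcup\mathcal B'$.

Suppose that $t\ne t^*$ in Step 3(a). Then some vertex of $t^*$ violates $H_t$. Indeed, no vertex of $t$
violates $H_{t^*}$, so otherwise $t$ and $t^*$ would be two three-colored triangles in the triangulation
of their at most six vertices. This violating vertex is not in $W$. Hence it lies in a block of
$\mathcal B$, and Step 3(b) adds it to $W$. So in each repetition either $W$ already contains all vertices
of $t^*$ or it gains one of them. After three repetitions it contains them all, and Step 4 returns $t^*$.

The recursion has depth at most $62$ and each call makes four further calls, so there are $O(1)$ calls.
We keep $\mathcal B'$ and $E'$ in arrays with empty cells and repetitions, which avoids any compaction.
The number of blocks grows by a factor of at most six per level. Thus every call has $O(g_k)$ blocks and
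$O(g_k^2)$ further vertices. In Step 1, each block has at most $g_k$ cells by (\ref{eq: sizes}), so this step
takes $O(1)$ time with $O(g_k^8)$ processors. The other steps need fewer processors. For all choices of $J$
together, we use $O(g_k^9)=O(L_k^{1/2})$ processors. \qed
\end{proof}

Let $T_k$ be the set of triangles of $T$ whose vertices lie in three different $k$-blocks. Then
$T_K=\emptyset$ and $T_0=T$.

\begin{lemma}\label{lem: down}
Given all summaries and $T_{k+1}$, where $k<K$, the set $T_k$ can be computed in $O(1)$ time with
$O(m/L_k^{1/2})$ processors.
\end{lemma}
\begin{proof}
If $T_{k+1}$ is empty, then there are at most two non-empty $(k+1)$-blocks, and we apply
Lemma~\ref{lem: split} to their children.

Otherwise, take the $(k+1)$-blocks as groups. Every triangle of $T_k\setminus T_{k+1}$ lies in a piece, and
every piece borders on a triangle of $T_{k+1}$. We assign $O(L_k^{1/2})$ processors to each side of each
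triangle of $T_{k+1}$. Let such a side join the groups $I$ and $J$. By Lemma~\ref{lem: mixed}(c), at most one
other triangle of $T_{k+1}$ has a side joining $I$ and $J$, and if it exists then one of the two triangles is
stored with $I$ or $J$. The other one can look it up there and notify it. If the two sides coincide, there is
nothing to do.

In the remaining cases, let $Q$ be the region beyond our side, up to the second side if there is one. By
Lemma~\ref{lem: mixed}(b,c), the region $Q$ is a piece, unless it is degenerate because our side is a side of the
polygon, and its vertices lie in $I\cup J$. The triangles of $T$ in $Q$ belong to $T(I\cup J)$ and tile $Q$.
So they are exactly the triangles of $T(I\cup J)$ that lie in $Q$. We apply Lemma~\ref{lem: split} to the children
of $I$ and $J$ and keep the triangles in $Q$, which we recognize by comparing them with the one or two bounding
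sides. The triangles kept, together with $T_{k+1}$, form $T_k$.

There are at most $\lceil m/L_{k+1}\rceil$ triangles in $T_{k+1}$. Since $L_k<m$, we have used
$O(m/L_k^{1/2})$ processors. \qed
\end{proof}

Lemmata \ref{lem: split} and \ref{lem: down} give the first result.

\begin{theorem}\label{theo: polygon}
Let the vertices of a strictly convex polygon be given in boundary order in a padded array of length $m$,
with heights such that no four lifted vertices are coplanar. The triangulation $T$, with links between adjacent
triangles, can be computed deterministically in $O(\log\log m)$ time with $m/\log\log m$ processors on a CRCW PRAM.
In particular, these bounds hold for the nearest-point and the farthest-point Voronoi diagram of the vertices of a
convex $m$-gon in general position.
\end{theorem}
\begin{proof}
For $k=0,\dots,K-1$, compute the summary of every $(k+1)$-block by applying Lemma~\ref{lem: split} to its children.
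Then compute $T_{K-1},\dots,T_0$ by Lemma~\ref{lem: down}. In both passes, the step for $k$ takes $O(1)$ time with
$O(m/L_k^{1/2})$ processors, which are assigned to blocks in a fixed way. As $L_k\ge 2^k$, these numbers sum to $O(m)$.
Hence $m/\log\log m$ processors perform all steps in $O(K+\log\log m)$ time.

Every diagonal is the side $ac$ of a triangle $abc$ with $a<b<c$. The triangle on its other side has $a$ or $c$ as its
middle vertex, so the links are found in $O(1)$ time per triangle. The heights $h(p)=|p|^2$ and $h(p)=-|p|^2$ give the
triangulations dual to the two Voronoi diagrams. \qed
\end{proof}

\section{The local approach}

We return to the set $S$ and classify its Delaunay triangles by circumradius.

\begin{definition}
For an integer $i\ge 0$, let $s_i=2^{i-2}$ and $\rho_i=2^{1/4}s_i$. The \emph{grid} $G_i$ consists of the points
$(as_i+\frac18,\,bs_i+\frac18)$ with integers $a,b$. A triangle has \emph{scale} $i$ if its circumradius lies between
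$\rho_i$ and $\rho_{i+1}$.
\end{definition}

No grid point is a site. Since $\rho_i^2$ is irrational, $\rho_i$ is neither the circumradius of three sites nor half the
distance between two sites. Comparisons involving $\rho_i$ can still be made exactly in $O(1)$ time, by repeated squaring.

Let $w=O(\log n)$ be the smallest power of two with $\rho_w>2U^3$. The circumradius of a triangle is the product of its side
lengths divided by four times its area. So every triangle spanned by $S$ has circumradius between $\frac12$ and $2U^3$, and its
scale is one of $0,\dots,w-1$.

\begin{definition}
Let $p,q\in A\subseteq S$. A \emph{crossing} of $p$ at scale $i$, with respect to $A$, is the center of an $A$-empty disk of
radius $\rho_i$ that has $p$ and another site $q$ on its boundary. Its \emph{label} is $(q,+i)$ if it lies to the left of the
directed line $pq$, and $(q,-i)$ otherwise. The site $p$ is \emph{isolated} at scale $i$ if no other site of $A$ is within distance
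$2\rho_i$ of it.
\end{definition}

The crossings of $p$ are the points where the boundary of $V_A(p)$ crosses the circle of radius $\rho_i$ around $p$. Crossings and
isolated sites will be needed only in Section~5.

\par\vskip 5pt\noindent
{\bf procedure} $SCALE(A,i)$
\par\noindent
{\em Input}: A set $A\subseteq S$ and an integer $i$ with $0\le i\le w$.
\par\noindent
{\em Output}: The Delaunay triangles, the crossings, and the isolated sites of $A$ at scale $i$.
\begin{enumerate}
\item For $z\in G_i$, let $A_z=\{p\in A: \|p-z\|_\infty<5s_i\}$. For each pair $(z,p)$ with $p\in A_z$, create a record holding the
inverted point $p^*=(p-z)/|p-z|^2$. Sort the records by $z$, and then lexicographically by $p^*$.
\item For each $z$ with $A_z\ne\emptyset$ do
\begin{enumerate}
\item Find the vertices of the convex hull of $\{p^*:p\in A_z\}$ and give them the heights $-|p^*|^2$. Compute their triangulation $T_z$
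by Theorem~\ref{theo: polygon}. If the hull is a segment, then $T_z$ consists of this one edge.
\item For each triangle $p^*q^*r^*$ of $T_z$, report $pqr$ if it has scale $i$ and $z$ is interior to its circumdisk.
\item For each edge $p^*q^*$ of $T_z$, consider the at most two disks of radius $\rho_i$ with $p$ and $q$ on the boundary. Report the center
of such a disk as a crossing of $p$ and of $q$ if the interior of the disk contains $z$ but contains no site $r$ such that $p^*q^*r^*$ is a
triangle of $T_z$.
\item If the square $z+[-s_i/2,s_i/2)^2$ contains exactly one site $p$ of $A$, compare $p$ with all other sites of $A_z$. Report $p$ as
isolated if none of them is within distance $2\rho_i$.
\end{enumerate}
\item Sort the reported objects and remove duplicates.
\end{enumerate}

\begin{lemma}\label{lem: scalecorrect}
The procedure $SCALE(A,i)$ is correct.
\end{lemma}
\begin{proof}
If four lifted hull vertices in Step 2(a) were coplanar, the four inverted points would lie on a circle, and the four sites on a circle or a
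line. So Theorem~\ref{theo: polygon} is applicable.

Let $D$ be a disk with center $x$ and radius $R\in[\rho_i,\rho_{i+1}]$. Its interior contains a point of $G_i$, because $x$ is within distance
$s_i/\sqrt2<R$ of the grid. Let $z$ be any such point. All of $D$ is within distance $2R\le 4\rho_i<5s_i$ of $z$, so $A\cap D\subseteq A_z$. Put
\[
\kappa=R^2-|x-z|^2>0,\qquad H_D(y)=\frac{2\,y\cdot(x-z)-1}{\kappa}.
\]
Expanding $|p-x|^2=|(p-z)-(x-z)|^2$ gives
\[
|p-x|^2-R^2=\kappa\,|p-z|^2\,\bigl(-|p^*|^2-H_D(p^*)\bigr).
\]
Thus $p$ is interior to $D$ exactly when $p^*$, with height $-|p^*|^2$, violates $H_D$. Equivalently, $p^*$ lies outside the closed disk
$D^*=\{y:|y|^2+H_D(y)\le 0\}$. Likewise, $p$ is on the boundary of $D$ exactly when $p^*$ is on the boundary of $D^*$. Since $D^*$ is convex,
$D$ is $A$-empty if and only if no \emph{hull vertex} violates $H_D$.

Suppose that $D$ is $A$-empty and has two or three sites of $A$ on its boundary. Their images lie on the boundary of $D^*$, which contains all the
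inverted points. So the images are hull vertices, and the graph of $H_D$ supports the lifted hull exactly at them. They therefore span an edge or a
triangle of $T_z$. Hence every crossing and every Delaunay triangle at scale $i$ is reported.

Conversely, if $D$ is the circumdisk of a triangle reported in Step 2(b), then $H_D=H_t$ for a triangle $t$ of $T_z$, and $D$ is $A$-empty. Let $D$ be
a disk accepted in Step 2(c), and let $F$ be the convex function whose graph is the lower hull. The function $F-H_D$ vanishes on the edge $p^*q^*$ and is
nonnegative on the adjacent triangles. The midpoint of the edge is thus a local minimum, and hence a global one. So no hull vertex violates $H_D$, and $D$ is
$A$-empty.

Finally, the squares in Step 2(d) partition the plane. Two sites in one square are less than $2\rho_i$ apart. Every site of $A$ within distance $2\rho_i$ of
the square belongs to $A_z$. So this step is also correct. \qed
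\end{proof}

\begin{lemma}\label{lem: scaletime}
Let $n\le N\le n^2$. Any collection of calls of $SCALE$ whose input sets are given in a padded array of total length $N$ can be executed in
$O((\log\log n)^2)$ time with $N/\log\log n$ processors. The outputs occupy a padded array of length $O(N)$.
\end{lemma}
\begin{proof}
In each call, a site belongs to at most $100$ sets $A_z$. We sort the $O(N)$ records of all calls together by Lemma~\ref{lem: sort}, using the name of the call
as the most significant part of the key. Each set $A_z$ then spans an interval of the array, whose ends are found by Fact~\ref{fact: chain}.

Suppose first that there is one processor per cell. Apply Fact~\ref{fact: hull} to each interval. Write the lower hull in one copy of the interval and the remaining
hull vertices in a reversed copy. This gives the input of Theorem~\ref{theo: polygon}. All numbers that occur are fractions with $O(\log n)$-bit terms. So Step 2(a)
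takes $O(\log\log n)$ time, and Steps 2(b--d) take $O(1)$ time using concurrent writes. With $N/\log\log n$ processors, Step 2 therefore takes $O((\log\log n)^2)$ time.
Step 3 is one more application of Lemma~\ref{lem: sort} and Fact~\ref{fact: chain}. \qed
\end{proof}

\begin{lemma}\label{lem: dual}
Given the Delaunay triangles of $S$ in a padded array of length $O(n)$, the Voronoi diagram of $S$ can be constructed in $O((\log\log n)^2)$ time with $n/\log\log n$
processors.
\end{lemma}
\begin{proof}
Sort the sides of the triangles by their pairs of endpoints. A side that occurs twice gives the Voronoi edge between the two circumcenters. A side that occurs once lies on
the convex hull and gives a ray in the direction of its outer normal. Next, sort the directed sides $pq$ by $p$, and then by the direction of $q-p$. This lists the edges of
each region $V(p)$ in cyclic order, and Fact~\ref{fact: chain} links them. \qed
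\end{proof}

By running $SCALE(S,i)$ for $i=0,\dots,w-1$ simultaneously, compacting the triangles, and applying Lemma~\ref{lem: dual}, we obtain the second result.

\begin{theorem}\label{theo: all}
The Delaunay triangulation and the Voronoi diagram of $n$ points in general position with $O(\log n)$-bit coordinates can be constructed deterministically in
$O((\log\log n)^2)$ time with $n\log n/\log\log n$ processors on a CRCW PRAM with polynomial memory.
\end{theorem}

\section{Binary search on the scales}

The algorithm of Theorem~\ref{theo: all} involves every site at every scale, although there are fewer than $6n$ incidences between sites and Delaunay triangles. We now find the
scales at which a site is needed by a binary search. A subset of $S$ can have Delaunay triangles that $S$ does not have. To reject them, we keep track of the parts of each region
boundary that remain to be explored.

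The boundary of a region $V_A(p)$ is always traversed counterclockwise. Its edges then appear in the cyclic order of the directions $q-p$ of the corresponding neighbors $q$. Along one
edge, the crossings appear in increasing order of their signed scales. So the cyclic order of the crossings of $p$, at any scales, can be read from their labels $(q,\pm i)$. At a crossing
with a positive sign the distance from $p$ is increasing, and at one with a negative sign it is decreasing. The circumcenter of a counterclockwise Delaunay triangle $pqr$ is the last point of
the edge shared with $q$. We fit it into the same order by giving it the label $(q,+\infty)$.

A \emph{task} consists of a site $p$, a \emph{range} $[a,b]$ of scales, and an \emph{arc}. The arc is either the whole boundary of $V(p)$ or a part of it between two crossings, in which case it is
represented by the labels of its start and its end. For a range $\nu$, let $A_\nu$ be the set of sites that currently have a task with range $\nu$.

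\par\vskip 5pt\noindent
{\bf procedure} $SEARCH(S)$
\par\noindent
{\em Input}: The set $S$.
\par\noindent
{\em Output}: The Delaunay triangles of $S$.
\begin{enumerate}
\item Run $SCALE(S,w)$. Create one task with range $[0,w]$ for each site. Its arc runs from the negative to the positive crossing of the site. If the site has no crossings, the arc is the whole boundary.
\item Repeat $\log_2 w$ times, for all current ranges $\nu=[a,b]$ in parallel, with $c=(a+b)/2$:
\begin{enumerate}
\item Run $SCALE(A_\nu,c)$.
\item For each task with range $\nu$, cut its arc at those reported crossings of its site whose labels lie between its start and its end. If the arc is a whole boundary, cut it at all reported crossings of the site.
\item Discard each part that runs from a label $(q,j)$ to a label $(q,j')$ with the same site $q$ and $j<j'$.
\item Make each remaining part a task, in place of the old ones. Its range is $[a,c]$ if it starts at a crossing at scale $a$, or starts at a negative crossing at scale $c$, or is an uncut whole boundary whose site was
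not reported as isolated. Otherwise its range is $[c,b]$.
\end{enumerate}
\item For all current ranges $\nu=[a,a+1]$ in parallel, run $SCALE(A_\nu,a)$. Write each reported triangle as $pqr$ in counterclockwise order, and output it if the label $(q,+\infty)$ lies in an arc of $p$ with range $\nu$.
\end{enumerate}

At any moment, the current ranges have the same length and disjoint interiors. We call a set of tasks \emph{valid} if it has the following properties.
\begin{enumerate}
\item[(i)] The arc of a task with site $p$ and range $[a,b]$ lies on the boundary of $V(p)$ and contains a vertex of $V(p)$. Its points have distances in $[\rho_a,\rho_b]$ from $p$. Its ends, if any, are crossings with respect
to $S$ at scale $a$ or $b$.
\item[(ii)] Two arcs of the same site have at most their ends in common.
\item[(iii)] Every vertex of every region $V(p)$ lies on an arc of $p$.
\end{enumerate}

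\begin{lemma}\label{lem: agree}
Suppose that the tasks are valid, and let $C$ be an arc of $p$ with range $\nu$. Every point of $C$ has the same nearest sites in $A_\nu$ as in $S$. Consequently, $C$ is also an arc of the boundary of $V_{A_\nu}(p)$, with the same
vertices, crossings, and labels.
\end{lemma}
\begin{proof}
The nearest sites in $S$ of a point of $C$ are $p$ and the neighbors across the edges of $V(p)$ through this point. Consider an edge that meets $C$, and let $q$ be the neighbor across it. As $C$ is connected and contains a vertex, this
edge has an endpoint $x$ on $C$. Let $\nu=[a,b]$. The distance $|x-q|=|x-p|$ is a circumradius, so it lies strictly between $\rho_a$ and $\rho_b$. The point $x$ is also a vertex of $V(q)$. By (iii) it lies on an arc of $q$, and by (i) the
range of that arc must be $\nu$. Hence $q\in A_\nu$. \qed
\end{proof}

\begin{lemma}\label{lem: searchcorrect}
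The tasks are valid after Step 1 and after each iteration of Step 2, and the procedure $SEARCH(S)$ is correct.
\end{lemma}
\begin{proof}
All vertices of $V(p)$ are at distance less than $\rho_w$ from $p$, and all its boundary points are at distance at least $\frac12>\rho_0$. So a bounded region has no crossing at scale $w$. An unbounded region has one crossing on each of its two rays,
and all its vertices lie between these two crossings. Thus Step 1 creates valid tasks.

Suppose that the tasks are valid before an iteration. By Lemmata \ref{lem: scalecorrect} and \ref{lem: agree}, Step 2(b) cuts each arc of $p$ exactly at its points at distance $\rho_c$ from $p$. Each part therefore lies either inside or outside the circle of
radius $\rho_c$ around $p$. Step 2(c) discards exactly the parts that stay within one edge, that is, those without a vertex. For a part with ends, the scale and the sign of its start show on which side of the circle it lies, as used in Step 2(d). For an uncut whole
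boundary, Lemma~\ref{lem: agree} gives $V(p)=V_{A_\nu}(p)$. The distance from $p$ to this boundary is half the distance to the nearest other site of $A_\nu$. So the boundary lies inside the circle exactly when $p$ is not isolated. Hence (i)--(iii) are preserved.

Consider Step 3. If a triangle is output, then its circumcenter is a vertex of $V_{A_\nu}(p)$ on an arc of $p$ with range $\nu$. By Lemma~\ref{lem: agree}, it is a Delaunay triangle of $S$. Conversely, take a Delaunay triangle of $S$ of scale $a$. By (i) and (iii), each of
its three sites has an arc with range $\nu=[a,a+1]$ that contains the circumcenter. So it is a Delaunay triangle of $A_\nu$. It is reported by $SCALE(A_\nu,a)$ and passes the test. \qed
\end{proof}

\begin{lemma}\label{lem: searchtime}
The procedure $SEARCH(S)$ can be implemented in $O((\log\log n)^3)$ time with $n/\log\log n$ processors.
\end{lemma}
\begin{proof}
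By (i) and (ii), different tasks of a site contain different vertices of its region. There are fewer than $2n$ Voronoi vertices, and each belongs to three regions. So there are always fewer than $6n$ tasks, and $\sum_\nu|A_\nu|<6n$. We compact the array of tasks after every
iteration, which keeps its length below $12n$.

The sets $A_\nu$ are formed by sorting the tasks by range and site. By Lemma~\ref{lem: scaletime}, the calls of $SCALE$ in one iteration take $O((\log\log n)^2)$ time and report $O(n)$ objects. For Step 2(b), sort the reported crossings together with the starts and ends of the arcs by
range, site, and label. Two arcs with the same site and range have no common end, because the boundary passes from one range to another at such a crossing. Hence a reported crossing lies in an arc exactly when the site has a whole boundary with this range, or the nearest cyclically preceding
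start or end of that site and range is a start. This predecessor is found by Fact~\ref{fact: chain}, and so is the end of each new part. Steps 2(c,d) take constant time per part. Steps 1 and 3 are implemented in the same way.

Thus Step 1, Step 3, and each of the $\log_2 w=O(\log\log n)$ iterations take $O((\log\log n)^2)$ time. \qed
\end{proof}

Lemmata \ref{lem: dual}, \ref{lem: searchcorrect} and \ref{lem: searchtime} together prove the main result.

\begin{theorem}\label{theo: main}
The Delaunay triangulation and the Voronoi diagram of $n$ points in general position with $O(\log n)$-bit coordinates can be constructed deterministically in $O((\log\log n)^3)$ time with $n/\log\log n$ processors, and thus with $O(n(\log\log n)^2)$ work, on a CRCW PRAM with polynomial memory.
\end{theorem}

\section{Final remarks}

General position can be enforced without giving up short coordinates, by the perturbation of Emiris and Canny \cite{EC95}. Replace the $j$-th site $p_j$ by $Mp_j+(j,j^2)$, for $j=1,\dots,n$. Each orientation or in-circle determinant becomes a polynomial in $M$ with integer coefficients of size $n^{O(1)}$.
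Its constant term is non-zero, and the coefficient of the highest possible power is the original determinant. So for a suitable $M=n^{O(1)}$, the new points are in general position and all non-zero signs are preserved.

Theorem~\ref{theo: main} also applies to the setting of \cite{JLL24}, with $n^2$ points on a congested clique of $n$ nodes. Each node simulates at most $n$ processors. The reads of one PRAM step can be matched with the writes of any one earlier step in $O(1)$ rounds by Lenzen's sorting and routing protocols
\cite{Le13}, so $t$ steps take $O(t^2)$ rounds. This gives $(\log\log n)^{O(1)}$ deterministic rounds without any smoothness assumption. We have not tried to optimize this bound, nor the large constants in Section~3.

We prove no matching lower bound. Two of the three factors $\log\log n$ in Theorem~\ref{theo: main} come from Lemma~\ref{lem: sort}. A sorting algorithm that takes $O(\log\log n)$ time with $n$ processors would give $O((\log\log n)^2)$ time with $n$ processors, and $O(\log\log n)$ time with $n\log n$ processors.

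The argument of Section~4 depends on the fact that every disk contains a grid point of its own scale. It therefore says nothing about three-dimensional convex hulls. Whether these can be constructed in $(\log\log n)^{O(1)}$ time with a near-linear number of processors, for points with $O(\log n)$-bit coordinates, is left open.

\end{document}
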